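\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{pro}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\def\remark#1{\medskip\noindent{\bf Remark #1\ }}
\def\pf{\noindent{\it Proof.\ }}
\def\qed{\hfill$\square$\medskip}
\def\tr{\mathrm{tr}}
\def\diag{\mathrm{diag}}
\def\cp{\mathop{\rightarrow}\limits^{p}}
\def\cd{\mathop{\rightarrow}\limits^{d}}

\title{\bf A Fair Test for High-Dimensional Regression Coefficients and Its Sharp Sample Size Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Standardizing the predictors makes a global regression test scalar-invariant, but it does not treat correlated predictors fairly. We study power averaged over independent normal coefficients whose variances are arbitrary and unknown, with bounded total signal-to-noise ratio $\tau$. The difficulty is governed by an effective number of predictors, the reciprocal of the minimum of $w'(R\circ R)w$ over the simplex, where $R$ is the correlation matrix. We propose a test whose weights solve a quadratic program. Suppose that the predictors are normal, $R$ is unknown with effective number at most $M\to\infty$, and $n\tau/\sqrt M\to\infty$. The test is uniformly consistent if $n\ge(2+\epsilon)\sqrt M\log(p/M)$. If $n\le(2-\epsilon)\sqrt M\log(p/M)$ and the errors are normal, no test has limiting worst-case power above its level, although a consistent test exists when the covariance is known. Well above this threshold, and under a trace condition, the one-sided test attains the exact known-covariance maximin power against dense local alternatives in the normal model. With normal errors, consistency extends to sub-Gaussian predictors, with another constant in place of $2$.

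\vspace{0.2cm}\noindent{\bf Keywords}: Detection boundary; Effective number of predictors; Large $p$, small $n$; Maximin test; Scale-invariant.
\end{abstract}

\section{Introduction}

Genomic studies often ask whether a large set of predictors, taken together, has any effect on a response. The $F$-test is unavailable when the number $p$ of predictors exceeds the sample size $n$. Goeman, van de Geer and van Houwelingen (2006) therefore derived a score test against random coefficients, and Zhong and Chen (2011) proposed a related $U$-statistic. Both dispense with the inverse sample covariance matrix. The kernel association test of Wu et al.\ (2011) has the same form, with a weight for each predictor supplied by the user. Feng (2015) observed that the unweighted tests favor predictors with large variances. Seeking a fair treatment of the variables, he weighted each by its inverse sample variance, and asked how large $p$ may be once the weights are estimated.

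Scalar invariance removes only one source of unfairness. In the Gram matrix of the design, including a predictor $b$ times has the same effect as multiplying it by $\sqrt b$. A standardized test therefore still favors predictors with many correlated neighbors, and it can miss a signal carried by isolated ones. We call a test fair if it protects the power against every allocation of a given total signal among the predictors. Three questions follow. Which test is fair? How much signal does it need? How many observations are required when the correlations are unknown?

We answer these questions for independent normal effects. For normal data with known covariance, the detection boundary for the signal-to-noise ratio is $\sqrt{M(R)}/n$, where $M(R)$ is an effective number of predictors. A diagonal weighting is enough to attain it. With unknown correlations and $M(R)\le M\to\infty$, there is a second and abrupt threshold at
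\[
n=2\sqrt M\log(p/M).
\]
Above it, one explicit test attains the known-covariance rate. Below it, every test is powerless in the worst case at any bounded signal-to-noise ratio. This result assumes no sparsity, ordering or eigenvalue bound for $R$. Under further conditions, the one-sided form of the test also attains the exact maximin local power.

The closest earlier idea is that of Speed et al.\ (2012), who reweighted genetic markers so that weighted sums of squared correlations are nearly constant. Their aim was to reduce the bias of heritability estimates; see Ma and Dicker (2019) and Gal, Sankararaman and Rosset (2026) for later work on this bias. Our population weights satisfy an inequality form of their equations. Choosing the element of least norm in a convex hull is the principle behind maximin efficiency robust tests (Gastwirth 1966), and it is related to tests of convex hypotheses (Juditsky and Nemirovski 2016). The number $M(R)$ is the maximum diversity of Leinster and Meckes (2016) for the similarity matrix $R\circ R$. Our sample program is equivalent to the cone measure of frame scalability of Chen et al.\ (2015).

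On the testing side, the rate $\sqrt p/n$ is familiar from independent or weakly correlated designs (Ingster, Tsybakov and Verzelen 2010; Arias-Castro, Cand\`es and Plan 2011). Li, Kim and Wei (2020) replaced $p$ by an intrinsic dimension based on spectral decay. These works consider fixed coefficients. Liu, Li and Lin (2022) protect against unknown signal strength, and Liu, Liu and Lin (2024) combine tests with random weights. To our knowledge, the sample size threshold above and the adaptive maximin result are new. Our main technical step adapts the golfing scheme of Gross (2011).

Section 2 defines the test and states the results. Section 3 compares its power with that of the standardized test. The Appendix contains the proofs.

\section{Test Statistics}

Consider the model
\begin{align}\label{model}
Y_i=a_0+X_i'\beta+\varepsilon_i,\qquad i=1,\ldots,n.
\end{align}
The $X_i$ are i.i.d.\ with mean $\mu$ and positive definite covariance $\Sigma$. Write $D=\diag(\sigma_1^2,\ldots,\sigma_p^2)$ for the diagonal of $\Sigma$ and $R=(\rho_{kl})$ for the correlation matrix. The errors are i.i.d.\ and independent of the predictors, with mean zero and unknown variance $\sigma^2$. We test $H_0:\beta=0$ at a fixed level $\alpha\in(0,1)$. A null value $\beta_0$ is handled by subtracting $X_i'\beta_0$ from $Y_i$. We use two settings:
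\begin{itemize}
\item[(D1)] $X_i$ is normal, and $\varepsilon_i/\sigma$ has any fixed distribution;
\item[(D2)] $\varepsilon_i$ is normal, and $E\exp[\{a'(X_i-\mu)\}^2/(L^2a'\Sigma a)]\le2$ for all $a\ne0$, with $L$ fixed.
\end{itemize}
The {\it normal model} is the case in which both $X_i$ and $\varepsilon_i$ are normal.

Let $\mathcal S=\{w\in[0,1]^p:\sum_kw_k=1\}$. Under the alternative, the coefficients are independent of each other, of the predictors and of the errors, with
\begin{align}\label{alter}
\beta_k\sim N(0,\ \sigma^2\tau v_k/\sigma_k^2),\qquad v\in\mathcal S .
\end{align}
Thus $\tau=E(\beta'\Sigma\beta)/\sigma^2$ is the signal-to-noise ratio and $v$ is its allocation. The allocation is unknown. It may be sparse or dense, and it may depend on $\Sigma$ in any way. We write $\pi(\psi;\Sigma,\tau,v)$ for the power of a test $\psi$ averaged over (\ref{alter}).

Let $\|\cdot\|$ be the Euclidean or spectral norm and $\|\cdot\|_F$ the Frobenius norm. Put $\Gamma_w=R^{1/2}\diag(w)R^{1/2}$. The {\it effective number of predictors} $M(R)$ is defined by
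\begin{align}\label{M}
\frac1{M(R)}=\min_{w\in\mathcal S}\sum_{k,l}w_kw_l\rho_{kl}^2=\min_{w\in\mathcal S}\|\Gamma_w\|_F^2 .
\end{align}
Denote the minimizer by $w^*$ and put $\Gamma_*=\Gamma_{w^*}$. The first-order conditions are
\begin{align}\label{kkt}
\sum_lw^*_l\rho_{kl}^2\ge\frac1{M(R)}\quad\text{for all }k,\quad\text{with equality if }w_k^*>0 .
\end{align}
Taking equal weights, and using $\tr(\Gamma_w)=1$, gives $p^2/\tr(R^2)\le M(R)\le p$.

Let $m=n-1$. Let $\hat\rho_{kl}$ be the sample correlations of the predictors and $\hat\rho_{kY}$ their sample correlations with the response. Solve the convex quadratic program
\[
\hat q=\min_{w\in\mathcal S}\sum_{k,l}w_kw_l\hat\rho_{kl}^2-\frac1m ,
\]
and let $\hat w$ be a minimizer. The proposed statistic is
\begin{align}\label{W}
W_n=\frac m{\sqrt{2\hat q}}\Big(\sum_{k=1}^p\hat w_k\hat\rho_{kY}^2-\frac1m\Big).
\end{align}
Predictors that are constant in the sample are discarded. If $\hat q=0$ or $W_n$ is otherwise undefined, we do not reject.

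To calibrate $W_n$, take an $m\times n$ matrix $H$ with $HH'=I_m$ and $H\mathbf 1=0$. Put $y=H(Y_1,\ldots,Y_n)'$, and let $u_k$ be the unit vector in the direction of $H(X_{1k},\ldots,X_{nk})'$. Define
\[
K_w=\sum_kw_k(u_ku_k'-I_m/m),\qquad\hat K=K_{\hat w}.
\]
Then $\tr(\hat K)=0$, $\hat q=\|\hat K\|_F^2$ and $W_n=m\,y'\hat Ky/(\|y\|^2\sqrt{2\hat q})$. The matrix $\hat K$ is the unique point nearest to zero in the convex hull of the matrices $u_ku_k'-I_m/m$. Hence $W_n$ is unchanged when a predictor is shifted, rescaled or duplicated.

Let $\omega$ be uniform on the unit sphere of $\mathbb R^m$, and fix $\eta\in[0,\alpha)$. Given the predictors, let $c_+$ be the upper $(\alpha-\eta)$-quantile and $c_-$ the lower $\eta$-quantile of $m\,\omega'\hat K\omega/\sqrt{2\hat q}$. Set $c_-=-\infty$ if $\eta=0$. The test $\psi_\eta$ rejects if $W_n>c_+$ or $W_n<c_-$. Our consistency proof uses the lower tail, because $\hat K$ is indefinite, but $\eta$ may be as small as we like.

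\begin{pro}\label{level}
Under (D1) or (D2), $\psi_\eta$ has level $\alpha$ for all $n\ge3$, $p$ and $\Sigma$.
\end{pro}

Let $M\le p$ and $\tau$ depend on $n$, and put $\mathcal C(M)=\{\Sigma:M(R)\le M\}$. We use the following conditions:
\begin{itemize}
\item[(C1)] $M\to\infty$, $n/\sqrt M\to\infty$ and $2\sqrt M\log(p/M)/n\to\gamma\in[0,\infty]$;
\item[(C2)] $\tau$ is bounded and $n\tau/\sqrt M\to\infty$;
\item[(C3)] $\tr(\Gamma_*^4)=o(\tr^2(\Gamma_*^2))$.
\end{itemize}

\remark 1 If $p=o(n^2)$, then $\gamma=0$ for every $M$. Correlation permits much larger dimensions. For example, $M=\sqrt n$ gives $\gamma=0$ whenever $\log p=o(n^{3/4})$. Condition (C3) is needed only in Theorem \ref{sharp}. It is the weighted form of the usual condition $\tr(R^4)=o(\tr^2(R^2))$, and is equivalent to $\sqrt{M(R)}\|\Gamma_*\|\to0$. By (\ref{kkt}), $w_k^*\le1/M(R)$, so it holds if $\|R\|=o(\sqrt{M(R)})$.

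\medskip
Our main result shows that $\gamma=1$ separates the possible from the impossible.

\begin{thm}\label{main}
Assume (C1) and (C2), and fix $\eta\in(0,\alpha)$.
\begin{itemize}
\item[(i)] Under (D1), if $\gamma<1$, then
\[
\inf_{\Sigma\in\mathcal C(M)}\ \inf_{v\in\mathcal S}\ \pi(\psi_\eta;\Sigma,\tau,v)\to1 .
\]
\item[(ii)] In the normal model, if $\gamma>1$, then every sequence of tests $\psi$ of level $\alpha$ over $\mathcal C(M)$ satisfies
\[
\limsup_{n\to\infty}\ \inf_{\Sigma\in\mathcal C(M)}\ \inf_{v\in\mathcal S}\ \pi(\psi;\Sigma,\tau,v)\le\alpha .
\]
\item[(iii)] There is a constant $\gamma_L>0$, depending only on $L$, such that the conclusion of (i) holds under (D2) if $\gamma<\gamma_L$.
\end{itemize}
\end{thm}

The next result shows that the signal requirement in (C2) cannot be weakened. It also shows that the failure in (ii) is caused by the covariance being unknown.

\begin{pro}\label{known}
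In the normal model, let $\Sigma$ be known, $\tau$ bounded and $p$ arbitrary. Level $\alpha$ tests with $\inf_{v\in\mathcal S}\pi(\psi;\Sigma,\tau,v)\to1$ exist if and only if $n\tau/\sqrt{M(R)}\to\infty$. Moreover, every level $\alpha$ test satisfies $\pi(\psi;\Sigma,\tau,w^*)\le\alpha+n\tau/\sqrt{2M(R)}$.
\end{pro}

The class $\mathcal C(M)$ contains an equicorrelation matrix with $M(R)=M$. So in the normal model, with $\tau$ bounded, under (C1) and for $\gamma\ne1$, uniformly consistent testing over $\mathcal C(M)$ is possible exactly when $\gamma<1$ and $n\tau/\sqrt M\to\infty$. We make no claim at $\gamma=1$.

\remark 2 The constant $2$ can be understood as follows. Let most predictors share a weak factor with squared loading about $M^{-1/2}$, and let a few predictors that are free of the factor carry the signal. In the sample, roughly $p\exp\{-n/(2\sqrt M)\}$ of the former look like the latter. When this number is far above $M$, the signal is hidden. Part (i) says that no correlation structure hides it more effectively.

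\medskip
The positive results rest on the behavior of $\hat q$.

\begin{pro}\label{qhat}
Assume (C1) and $\Sigma\in\mathcal C(M)$.
\begin{itemize}
\item[(i)] Under (D1) with $\gamma<1$, $M\hat q\ge(1-\sqrt\gamma)^4-o_p(1)$. If $\gamma=0$ and $M=M(R)$, then $M\hat q\cp1$.
\item[(ii)] Under (D2) with $\gamma<\gamma_L$, $1/(M\hat q)=O_p(1)$.
\end{itemize}
\end{pro}

We turn to exact local power. Let $z_\alpha$ be the upper $\alpha$-quantile of the standard normal distribution function $\Phi$. Under (C3), take any $\xi_n\to0$ with $\xi_n\ge\sqrt{M(R)}\|\Gamma_*\|$, and define the {\it dense allocations}
\[
\mathcal V=\{v\in\mathcal S:\ \sqrt{M(R)}\,\|\Gamma_v\|\le\xi_n\}.
\]
At the signal level considered below, these are allocations under which no single fixed linear combination of the predictors carries a detectable signal. The set $\mathcal V$ contains $w^*$.

\begin{thm}\label{sharp}
Let $M=M(R)$. Assume (C1) with $\gamma=0$, and (C3). Let $\tau=\delta\sqrt{2M}/n$ for a fixed $\delta>0$.
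\begin{itemize}
\item[(i)] Under (D1), $W_n\cd N(0,1)$ under $H_0$, and for every $\eta\in[0,\alpha)$,
\[
\liminf_{n\to\infty}\ \inf_{v\in\mathcal V}\pi(\psi_\eta;\Sigma,\tau,v)\ge\Phi(-z_{\alpha-\eta}+\delta).
\]
\item[(ii)] In the normal model, every sequence of level $\alpha$ tests, even one that uses $\Sigma$, satisfies
\[
\limsup_{n\to\infty}\pi(\psi;\Sigma,\tau,w^*)\le\Phi(-z_\alpha+\delta).
\]
\end{itemize}
\end{thm}

Thus, in the normal model, $\psi_0$ is asymptotically maximin over $\mathcal V$ among all tests. For this criterion, nothing is gained by knowing $\Sigma$ or by using a non-diagonal weighting.

\section{Power Comparison}

The comparisons in this section use limiting formulas, not simulation. Under his local alternatives, Feng (2015) gives the power of the standardized test as
\begin{align}\label{feng}
\Phi\Big(-z_\alpha+\frac{n\|D^{-1/2}\Sigma\beta\|^2}{\sigma^2\sqrt{2\tr(R^2)}}\Big).
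\end{align}
When all variances are equal, this is also the formula of Zhong and Chen (2011). Put $s_k=\sum_l\rho_{kl}^2$. Under (\ref{alter}), the shift in (\ref{feng}) has mean $n\tau\sum_kv_ks_k/\sqrt{2\tr(R^2)}$. Its minimum over $v\in\mathcal S$, divided by the shift $n\tau/\sqrt{2M(R)}$ of Theorem \ref{sharp}, is
\[
e(R)=\min_ks_k\cdot\sqrt{M(R)/\tr(R^2)} .
\]
We have $e(R)\le1$, because $\min_ks_k\le\tr(\Gamma_*R)\le\|\Gamma_*\|_F\|R\|_F$. Two cases illustrate the range.

\begin{itemize}
\item[(i)] All $s_k$ are equal. Then equal weights satisfy (\ref{kkt}), $M(R)=p^2/\tr(R^2)$ and $e(R)=1$. This is the only case of equality, since equality forces $\Gamma_*=R/p$, and then (\ref{kkt}) makes the $s_k$ equal.
\item[(ii)] Half of the predictors are isolated. The others form independent blocks of size $b$, with correlation $1/2$ inside each block. Then $w_k^*\propto1/s_k$ and
\[
\tr(R^2)=\frac{p(b+7)}8,\qquad M(R)=\frac{p(b+7)}{2(b+3)},\qquad e(R)=\frac2{\sqrt{b+3}} .
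\]
The worst case occurs when the signal is spread over the isolated predictors. Table 1 gives the resulting powers. The efficiency of standardization can be arbitrarily small.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Limiting power in case (ii) with $b$ fixed, $p\to\infty$, $p=o(n^2)$, $\delta=3$ and $\alpha=0.05$}
\vspace{0.2cm}
\begin{tabular}{lcccc}\hline
Block size $b$ & 5 & 13 & 33 & 97\\\hline
$e(R)$ & 0.71 & 0.50 & 0.33 & 0.20\\
Standardized test, from (\ref{feng}) & 0.68 & 0.44 & 0.26 & 0.15\\
$\psi_0$, guaranteed by Theorem \ref{sharp} & 0.91 & 0.91 & 0.91 & 0.91\\\hline
\end{tabular}
\end{table}

\section{Appendix}

We argue along arbitrary sequences of parameters, which gives the stated uniformity. We write $\|V\|_s=(E|V|^s)^{1/s}$ for a random variable $V$. Constants $C$ and $c$ may depend on $L$. Three standard facts are used.
\begin{itemize}
\item[(F1)] (Bernstein's inequality; Vershynin 2018, Theorem 2.8.1.) Let $V_1,\ldots,V_b$ be independent and centered, with $Ee^{|V_i|}\le2$. Then $P(|\sum_iV_i|>x)\le2\exp\{-c\min(x^2/b,x)\}$. Hence $\|\sum_iV_i\|_s\le C(\sqrt{sb}+s)$ for $s\ge1$.
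\item[(F2)] (Laurent and Massart 2000, Lemma 1.) If $g$ is standard normal and $\Gamma\succeq0$, then $|g'\Gamma g-\tr(\Gamma)|\le2\|\Gamma\|_F\sqrt x+2\|\Gamma\|x$ with probability at least $1-2e^{-x}$.
\item[(F3)] (Carbery and Wright 2001, Theorem 8.) If $f$ is a nonzero polynomial of degree at most two in a standard normal vector, then $P(|f|\le x\|f\|_2)\le C\sqrt x$, with $C$ absolute.
\end{itemize}

\subsection{Notation and Proof of Proposition \ref{level}}

By invariance, we may take $a_0=0$, $\mu=0$, $\sigma=1$ and $D=I_p$ when studying $\psi_\eta$. Let $r_k$ be the $k$th column of $R^{1/2}$, so that $\|r_k\|=1$ and $\Gamma_w=\sum_kw_kr_kr_k'$. Let $Z$ be $H$ times the $n\times p$ matrix with rows $X_i'R^{-1/2}$. Put $x_k=Zr_k$, so that $u_k=x_k/\|x_k\|$. Under (\ref{alter}),
\[
y=h+e,\qquad h=\sum_k\sqrt{\tau v_k}\,g_kx_k,\qquad e=H(\varepsilon_1,\ldots,\varepsilon_n)',
\]
where $g=(g_k)$ is standard normal. Given $Z$, we have $h\sim N(0,B)$ with $B=\tau Z\Gamma_vZ'$.

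We may assume that $e=\|e\|\omega$, with $\omega$ uniform on the sphere and independent of $(Z,g,\|e\|)$. This is immediate for normal errors. For normal predictors, replace $(Z,e)$ by $(OZ,Oe)$, where $O$ is an independent Haar orthogonal matrix. This leaves $W_n$, $\hat q$ and $c_\pm$ unchanged, while $OZ$ has the law of $Z$ and is independent of $(O,e,g)$. Under $H_0$ we then have $W_n=m\,\omega'\hat K\omega/\sqrt{2\hat q}$ whenever $W_n$ is defined. This proves Proposition \ref{level}. \qed

For any symmetric $K\ne0$ with trace zero,
\begin{align}\label{var}
\frac{m\,\omega'K\omega}{\sqrt2\|K\|_F}\quad\text{has mean }0\text{ and variance }\frac m{m+2}.
\end{align}
Since $\hat K$ is the projection of zero on a convex set,
\begin{align}\label{proj}
\tr(\hat KK_w)\ge\hat q,\qquad\|K_w-\hat K\|_F^2\le\|K_w\|_F^2-\hat q\qquad(w\in\mathcal S).
\end{align}
In particular, $u_k'\hat Ku_k\ge\hat q$ for every $k$. Each $\|x_k\|^2/m$ is a sample variance with mean one and variance at most $C/n$. Therefore, for every allocation,
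\begin{align}\label{mean}
\tr(\hat KB)=\tau\sum_kv_k\|x_k\|^2u_k'\hat Ku_k\ge\hat q\,\tr(B),\qquad\frac{\tr(B)}{m\tau}\cp1 .
\end{align}

\subsection{Some Lemmas}

\begin{lem}\label{cover}
For every $d\in[0,\infty)^p$ there is $\Gamma\succeq0$ with $\|\Gamma\|_F\le\|d\|$ and $r_k'\Gamma r_k\ge d_k$ for all $k$.
\end{lem}
\pf The matrix $Q=R\circ R$ is positive definite. Let $w$ be the unique minimizer of $w'Qw-2w'd$ over $w\ge0$; it is continuous in $d$. The first-order conditions give $Qw\ge d$ and $w'Qw=w'd$. Since $Q$ has nonnegative entries and unit diagonal, $\|w\|^2\le w'Qw$. Hence $w'Qw\le(w'Qw)^{1/2}\|d\|$. Take $\Gamma=\sum_kw_kr_kr_k'$, for which $r_k'\Gamma r_k=(Qw)_k$ and $\|\Gamma\|_F^2=w'Qw$. \qed

In the next three lemmas, $Z$ denotes a matrix with $b\ge3$ i.i.d.\ rows $z_i'$. The matrix $\Gamma\succeq0$ and the unit vector $r$ are fixed, and $f\ge\|\Gamma\|_F$ is positive. We put $x=Zr$ and $a=r'\Gamma r$.

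\begin{lem}\label{subg}
Let $z_i$ have mean zero, identity covariance and sub-Gaussian constant at most $2L$. Let $U$ be $Z\Gamma Z'/\{b(b-1)\}$ with its diagonal set to zero. Then $E\|U\|_F^2\le f^2/\{b(b-1)\}$. There is $C_0\ge1$, depending only on $L$, such that for $2\le s\le b$ and $\Delta>0$,
\[
\|(a/2-x'Ux)_+\|_s\le\frac{C_0sf}b,\qquad E(a/2-\Delta-x'Ux)_+^2\le\Delta^2\Big(\frac{C_0sf}{b\Delta}\Big)^s .
\]
\end{lem}
\pf The first claim follows from $E(z_1'\Gamma z_2)^2=\|\Gamma\|_F^2$. Put $\zeta_i=(z_i'r)z_i-r$ and $\zeta_I=\sum_{i\in I}\zeta_i$. Products of sub-Gaussian variables are sub-exponential, so (F1) gives
\begin{align}\label{bern}
\|u'\zeta_I\|_{s}\le C\sqrt{sb}\,\|u\|\qquad(u\in\mathbb R^p,\ 1\le s\le2b).
\end{align}
We have $x'Ux=a+V_1+V_2$, where
\[
V_1=\frac2b\sum_ir'\Gamma\zeta_i,\qquad V_2=\frac1{b(b-1)}\sum_{i\ne j}\zeta_i'\Gamma\zeta_j .
\]
If $a=0$, then $V_1=0$. Otherwise $(-a/2-V_1)_+\le V_1^2/(2a)$. By (\ref{bern}) and $\|\Gamma r\|^2\le fa$, the $L^s$ norm of this bound is at most $Csf/b$.

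For $V_2$, note that $\sum_{i\ne j}\zeta_i'\Gamma\zeta_j$ is four times the average of $\zeta_I'\Gamma\zeta_{I^c}$ over all subsets $I$. Apply (\ref{bern}) conditionally on $\zeta_{I^c}$. Then apply Minkowski's inequality in $L^{s/2}$, with $(\lambda_i,t_i)$ the eigenpairs of $\Gamma$:
\[
\|\zeta_I'\Gamma\zeta_{I^c}\|_s^2\le Csb\,\Big\|\sum_i\lambda_i^2(t_i'\zeta_{I^c})^2\Big\|_{s/2}\le C(sb)^2f^2 .
\]
Thus $\|V_2\|_s\le Csf/b$, which proves the second claim. The third follows from the inequality $(V-\Delta)_+^2\le\Delta^{2-s}V_+^s$. \qed

\begin{lem}\label{wish}
Let $Z$ be standard normal and $\Gamma\ne0$. Put $A=Z\Gamma Z'-\tr(\Gamma)I_b$ and $A^\circ=A-b^{-1}\tr(A)I_b$. Then $E\|A\|_F^2=b(b+1)\|\Gamma\|_F^2$. As $b\to\infty$, uniformly in $\Gamma$, both $\|A\|_F$ and $\|A^\circ\|_F$ equal $b\|\Gamma\|_F\{1+o_p(1)\}$, and both $\|A\|$ and $\|A^\circ\|$ are $O_p(\sqrt b\|\Gamma\|_F+b\|\Gamma\|)$.
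\end{lem}
\pf The off-diagonal entries of $A$ have second moment $\|\Gamma\|_F^2$. The diagonal entries are independent and centered, with variance $2\|\Gamma\|_F^2$. This gives the expectation, and also $(\tr A)^2/b=O_p(\|\Gamma\|_F^2)$. The average of $(z_i'\Gamma z_j)^2$ over $i\ne j$ is a $U$-statistic whose kernel has second moment at most $9\|\Gamma\|_F^4$. Its variance is therefore at most $18\|\Gamma\|_F^4/b$, and the Frobenius norm claims follow.

For the spectral norm, $\|A\|\le2\max|u'Au|$ over a $1/4$-net of the sphere with at most $9^b$ points. Apply (F2) to $g=Z'u$ with deviation parameter $3b$, and take a union bound. Finally, $\|A^\circ\|\le2\|A\|$. \qed

\begin{lem}\label{chern}
In the setting of Lemma \ref{wish}, let $U=A^\circ/\{b(b-1)\}$ and $\kappa=\|x\|^2/b$. For $0<\lambda\le(b-1)/4$,
\[
E\Big[\exp\Big(-\frac{\lambda b}{\kappa f}\,x'Ux\Big)\,\Big|\,x\Big]\le\exp\Big(2\lambda^2-\frac\lambda{1+2\lambda}\cdot\frac{b\kappa a}f\Big).
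\]
\end{lem}
\pf Put $P=I_p-rr'$. Then $Z=xr'+ZP$, and $ZP$ is independent of $x$. Condition on $x$ and rotate the rows so that $x$ lies on the first axis. The rows become $\|x\|r+\zeta_1,\zeta_2,\ldots,\zeta_b$, with $\zeta_i$ i.i.d.\ $N(0,P)$. Consequently,
\[
\frac b\kappa\,x'Ux=(\|x\|r+\zeta_1)'\Gamma(\|x\|r+\zeta_1)-\frac1{b-1}\sum_{i\ge2}\zeta_i'\Gamma\zeta_i=:\Xi_1-\Xi_2,
\]
where $\Xi_1$ and $\Xi_2$ are conditionally independent. Let $S=\Gamma^{1/2}P\Gamma^{1/2}$, $\nu=\|x\|\Gamma^{1/2}r$ and $u=\lambda/f$. Then $\|S\|\le\|S\|_F\le f$ and $\|\nu\|^2=b\kappa a$. Since $\log(1+t)\ge t-t^2/2$ for $t\ge0$,
\[
Ee^{-u\Xi_1}=\frac{\exp\{-u\,\nu'(I+2uS)^{-1}\nu\}}{\det(I+2uS)^{1/2}}\le\exp\Big\{-u\,\tr(S)+\lambda^2-\frac{u\,b\kappa a}{1+2\lambda}\Big\}.
\]
Since $-\log(1-t)\le t+t^2$ for $0\le t\le1/2$,
\[
Ee^{u\Xi_2}=\det\Big(I-\frac{2uS}{b-1}\Big)^{-(b-1)/2}\le\exp\{u\,\tr(S)+\lambda^2\}.
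\]
Multiplying the two bounds proves the lemma. \qed

We now return to the notation of Section 4.1.

\begin{lem}\label{power}
Let $\tau$ be bounded, and let $K$ be a symmetric matrix of trace zero determined by $Z$. If $\tr(KB)/\|K\|_F\cp\infty$, then $m|y'Ky|/(\|y\|^2\|K\|_F)\cp\infty$.
\end{lem}
\pf Normalize $\|K\|_F=1$. Since $E\|y\|^2=m(1+\tau)$, we have $\|y\|^2/m=O_p(1)$. By (\ref{var}), $e'Ke=O_p(1)$. Given $(Z,e)$, the variable $y'Ky$ is a polynomial of degree at most two in $g$. Its mean is $\Lambda=\tr(KB)+e'Ke$, and $\Lambda\cp\infty$. Its $L^2$ norm is at least $|\Lambda|$. By (F3), $P(|y'Ky|\le t\mid Z,e)\le C\sqrt{t/|\Lambda|}\cp0$ for each fixed $t$. \qed

\subsection{Proof of Proposition \ref{qhat}}

If $U$ is symmetric with trace zero and $x_k'Ux_k>0$ for all $k$, then
\begin{align}\label{dual}
\sqrt{\hat q}\,\|U\|_F\ge\tr(\hat KU)=\sum_k\hat w_k\frac{x_k'Ux_k}{\|x_k\|^2}\ge\frac{\min_kx_k'Ux_k}{\max_k\|x_k\|^2}.
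\end{align}
We construct a block diagonal $U$ of small norm for which every $x_k'Ux_k$ is large. A first block handles most indices $k$. As in the golfing scheme, fresh blocks of rows then repair the remaining deficits. The matrix $U$ uses $R$, but it appears only in the proof.

\medskip\noindent{\it Step 0: blocks.} Under (D1), $Z$ has $m_*=m$ independent standard normal rows. Under (D2), put $m_*=\lfloor n/2\rfloor$, and choose $H$ so that its first $m_*$ rows take differences of disjoint pairs of observations, divided by $\sqrt2$. These rows of $Z$ satisfy the assumptions of Lemma \ref{subg}. Put
\[
t=m_*/\sqrt M,\qquad\ell=\log(p/M),\qquad J=1+\lfloor\log_8\sqrt M\rfloor .
\]
Then $t\to\infty$. Also $\ell/t\to\gamma/2$ under (D1), and $\ell/t\to\gamma$ under (D2). We shall take $\gamma_L<1$, so that eventually $\ell\le t$ in both cases. It follows that $\log p=\ell+\log M=o(n)$.

Fix a small $\epsilon>0$. For $j\ge1$, put
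\[
\epsilon_j=\epsilon2^{-j},\qquad f_j=\epsilon^38^{-j}\sqrt M .
\]
From the $m_*$ rows take disjoint blocks $Z_0,\ldots,Z_J$ of sizes $b_0=\lfloor(1-\epsilon)m_*\rfloor$ and $b_j=\lfloor\epsilon_jm_*\rfloor$. Since $2^J\le2M^{1/6}$ and $M\to\infty$, for large $n$ we have
\begin{align}\label{sizes}
b_j\ge\epsilon_jm_*/2\ge2^jt\ge2\qquad(1\le j\le J).
\end{align}
Block $j$ will provide a matrix $U_j$ of trace zero. We write $\phi_{jk}=(Z_jr_k)'U_j(Z_jr_k)$.

\medskip\noindent{\it Step 1: the first block.} Let $\Gamma_0=M(R)\Gamma_*$. By (\ref{M}) and (\ref{kkt}), $\|\Gamma_0\|_F\le\sqrt M$ and $r_k'\Gamma_0r_k\ge1$ for all $k$.

Under (D1), fix $0<\theta<(1-\sqrt\gamma)^2$. Build $U_0$ from $Z_0$ and $\Gamma_0$ as in Lemma \ref{chern}. Put $\kappa_k=\|Z_0r_k\|^2/b_0$ and
\[
d_{1k}=(\theta-\phi_{0k})_+\,1\{|\kappa_k-1|\le\epsilon\}.
\]
By (F1) and $\log p=o(n)$, all these indicators equal one with probability tending to one. Apply Lemma \ref{chern} with $f=\sqrt M$ and $1+2\lambda=\theta^{-1/2}$. When the indicator equals one, $\lambda b_0/(\kappa_kf)\ge1$ for large $n$. Since $x_+^2\le2e^{ux}$ for $u\ge1$,
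\[
Ed_{1k}^2\le2\exp\Big[2\lambda^2+\frac{\lambda b_0}{\sqrt M}\Big\{\frac\theta{1-\epsilon}-(1-\epsilon)\sqrt\theta\Big\}\Big].
\]
Now $\lambda(\theta-\sqrt\theta)=-(1-\sqrt\theta)^2/2<-\gamma/2$. So if $\epsilon$ is small enough, the exponent is eventually at most $-\ell-c't$ for some $c'>0$. Because $pe^{-\ell}=M$, we obtain
\begin{align}\label{first}
E\|d_1\|^2=o(M).
\end{align}

Under (D2), put $\theta=1/4$, build $U_0$ as in Lemma \ref{subg}, and let $d_{1k}=(\theta-\phi_{0k})_+$. Define $\gamma_L=1/(24C_0)$. Apply that lemma with $f=\sqrt M$, $\Delta=1/4$ and $s=\gamma_Lt$. Since $b_0\ge m_*/2$, we get $Ed_{1k}^2\le3^{-s}\le\exp(-\gamma_Lt)$. As $\gamma<\gamma_L$, (\ref{first}) holds again.

\medskip\noindent{\it Step 2: repair.} For $j=1,\ldots,J$, let $\mathcal E_j$ be the event $\{2\|d_j\|\le f_j\}$. On $\mathcal E_j$, let $\Gamma_j$ be the matrix given by Lemma \ref{cover} for the vector $2d_j$. Otherwise let $\Gamma_j=0$. In both cases $\|\Gamma_j\|_F\le f_j$, and $\Gamma_j$ is independent of $Z_j$. Build $U_j$ from $Z_j$ and $\Gamma_j$ as in Lemma \ref{subg}, and put
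\[
d_{j+1,k}=(d_{jk}-\epsilon_j-\phi_{jk})_+ .
\]
On $\mathcal E_j$ we have $d_{jk}\le r_k'\Gamma_jr_k/2$. Apply Lemma \ref{subg} conditionally on the earlier blocks, with $f=f_j$, $\Delta=\epsilon_j$ and $s=2^jt$. This is allowed by (\ref{sizes}), which also gives $C_0sf_j/(b_j\epsilon_j)\le2C_0\epsilon$. Taking $\epsilon\le1/(6C_0)$, we find
\[
E\big(\|d_{j+1}\|^21_{\mathcal E_j}\big)\le p\,\epsilon_j^2\exp(-2^jt).
\]
Define $\mathcal E_{J+1}$ in the same way as the other events. Markov's inequality and $\ell\le t$ give
\[
\sum_{j=1}^JP(\mathcal E_j\setminus\mathcal E_{j+1})\le256\,\epsilon^{-4}\sum_{j\ge1}16^j\exp(\ell-2^jt)\to0 .
\]
Also $P(\mathcal E_1)\to1$ by (\ref{first}). Hence $P(\mathcal E_{J+1})\to1$. On this event, $\|d_{J+1}\|\le\epsilon$ because $8^J>\sqrt M$.

\medskip\noindent{\it Step 3: conclusion.} Let $U$ have diagonal blocks $U_0,\ldots,U_J$ and zeros elsewhere. With probability tending to one, for all $k$,
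\[
x_k'Ux_k=\sum_{j=0}^J\phi_{jk}\ge(\theta-d_{1k})+\sum_{j=1}^J(d_{jk}-\epsilon_j-d_{j+1,k})\ge\theta-2\epsilon .
\]
We take $\epsilon<\theta/4$. The quantity $\|x_k\|^2$ is at most the uncentered sum $\sum_iX_{ik}^2$. So (F1) and $\log p=o(n)$ give $\max_k\|x_k\|^2\le(1+\epsilon)n$ with probability tending to one. By Lemma \ref{subg} and (\ref{sizes}),
\[
E\sum_{j=1}^J\|U_j\|_F^2\le\sum_{j\ge1}\frac{8f_j^2}{\epsilon_j^2m_*^2}\le\frac{\epsilon^4M}{m_*^2}.
\]
Under (D2), Lemma \ref{subg} also gives $E\|U_0\|_F^2\le CM/n^2$. Then (\ref{dual}) proves (ii).

Under (D1), Lemma \ref{wish} gives $\|U_0\|_F\le\{1+o_p(1)\}\sqrt M/b_0$. By Markov's inequality, $\|U\|_F\le(1+2\epsilon)\sqrt M/m$ with probability at least $1-\epsilon^2-o(1)$. With probability at least $1-\epsilon^2-o(1)$, therefore, (\ref{dual}) yields
\[
\sqrt{M\hat q}\ge\frac mn\cdot\frac{\theta-2\epsilon}{(1+\epsilon)(1+2\epsilon)} .
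\]
Letting $\epsilon\downarrow0$ and then $\theta\uparrow(1-\sqrt\gamma)^2$ proves the lower bound in (i).

For the matching upper bound, take $w^\circ\in\mathcal S$ with $w_k^\circ\propto w_k^*\|x_k\|^2$. Then
\begin{align}\label{Kc}
K_{w^\circ}=\frac{Z\Gamma_*Z'-m^{-1}\tr(Z\Gamma_*Z')I_m}{\tr(Z\Gamma_*Z')} .
\end{align}
The denominator is $m\{1+o_p(1)\}$. By Lemma \ref{wish}, $\hat q\le\|K_{w^\circ}\|_F^2=\{1+o_p(1)\}/M(R)$. \qed

\subsection{Proof of Theorem \ref{main}}

\noindent{\it Parts (i) and (iii).} By (\ref{mean}), Proposition \ref{qhat} and (C2),
\[
\tr(\hat KB)/\|\hat K\|_F\ge\{1+o_p(1)\}\,m\tau\sqrt{\hat q}\cp\infty .
\]
Lemma \ref{power} gives $|W_n|\cp\infty$. By (\ref{var}) and Chebyshev's inequality, $c_+\le(\alpha-\eta)^{-1/2}$ and $c_-\ge-\eta^{-1/2}$. Hence the power tends to one.

\medskip\noindent{\it Part (ii).} Put $t=n/\sqrt M$ and $\ell=\log(p/M)$, so that $t\to\infty$ and $2\ell/t\to\gamma$. Fix $\epsilon>0$ with $(1+\epsilon)^2<\gamma$, and define
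\[
a^2=\frac{1+\epsilon}{\sqrt M},\qquad G=\big\lceil\sqrt M\min(t,M^{1/6})^2\big\rceil,\qquad N=\lfloor p/G\rfloor .
\]
Then $G=o(M)$ and $G/N\le2G^2/p\le8t^4e^{-\ell}$ for large $n$.

{\it The two mixtures.} Take $a_0=0$ and $\mu=0$. Let $F,\zeta_1,\ldots,\zeta_p$ be independent $N(0,I_n)$ vectors, and let $\iota_k$ be independent random signs. An {\it ordinary} predictor has data column $\iota_kaF+\zeta_k$. A {\it hidden} predictor has data column $\zeta_k$. Form $G$ disjoint groups of $N$ indices, and choose $I_j$ uniformly and independently from group $j$. Let $b=(b_1,\ldots,b_G)$ have independent $N(0,\tau/G)$ entries.

Under the alternative, the predictors $I_1,\ldots,I_G$ are hidden and all others are ordinary. We set $\sigma=1$ and $\beta_{I_j}=b_j$, and all other coefficients are zero. Given $(I,\iota)$, this is (\ref{alter}) with $v$ uniform on the hidden indices. Under the null, all predictors are ordinary and the error variance is $\sigma_0^2=1+\|b\|^2$.

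Two ordinary predictors have correlation $\pm\rho$, where $\rho=a^2/(1+a^2)$. If $w\in\mathcal S$ gives mass $u$ to the hidden indices, then
\[
\sum_{k,l}w_kw_l\rho_{kl}^2\ge u^2/G+\rho^2(1-u)^2\ge(G+\rho^{-2})^{-1}.
\]
Since $G+\rho^{-2}=\{(1+\epsilon)^{-2}+o(1)\}M$, all these covariance matrices, including the null ones, eventually belong to $\mathcal C(M)$.

{\it The second moment.} Condition on $(F,b)$ and average over the signs. The ordinary columns are then i.i.d. The density of a hidden column with respect to an ordinary one is
\[
\varrho(x)=\frac{\exp(a^2\|F\|^2/2)}{\cosh(aF'x)}\le\exp(a^2\|F\|^2/2).
\]
Let $X$ be the data matrix, with columns $X_{\cdot k}$. For fixed $I$, let $\beta_I$ be the coefficient vector. The likelihood ratio is $\mathcal L_I=\Lambda_I\prod_j\varrho(X_{\cdot I_j})$, where $\Lambda_I$ is the ratio of the $N(X\beta_I,I_n)$ and $N(0,\sigma_0^2I_n)$ densities at the response.

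For two choices $I$ and $\tilde I$, put $\mathcal O=\{j:I_j=\tilde I_j\}$. In the null expectation $E_0(\mathcal L_I\mathcal L_{\tilde I})$, use one factor $\varrho$ for each column in $I\cup\tilde I$ to change its law to $N(0,I_n)$. One further factor remains for each $j\in\mathcal O$. Thus
\[
E_0(\mathcal L_I\mathcal L_{\tilde I})\le\exp(|\mathcal O|a^2\|F\|^2/2)\,\tilde E(\Lambda_I\Lambda_{\tilde I}),
\]
where under $\tilde E$ these columns are standard normal and independent of the response.

Let $h_\nu$ be the orthonormal Hermite polynomials. By Mehler's formula, observation $i$ contributes to $\Lambda_I$ the factor $\sum_{\nu\ge0}(\|b\|/\sigma_0)^\nu h_\nu(Y_i/\sigma_0)h_\nu(X_i'\beta_I/\|b\|)$. Put $u=\beta_I'\beta_{\tilde I}=\sum_{j\in\mathcal O}b_j^2$. Orthogonality and $\sigma_0^2-u\ge1$ give
\[
\tilde E(\Lambda_I\Lambda_{\tilde I})=(1-u/\sigma_0^2)^{-n}\le(1+u)^n\le\exp(nu).
\]
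The events $\{j\in\mathcal O\}$ are independent, each with probability $1/N$. Hence the average $\mathcal L$ of $\mathcal L_I$ over $I$ satisfies
\begin{align}\label{second}
\log E_0\mathcal L^2\le\frac GN\exp(a^2\|F\|^2/2)\cdot\frac1G\sum_{j=1}^G\exp(nb_j^2).
\end{align}

{\it Removing the conditioning.} With probability tending to one, $a^2\|F\|^2\le(1+\epsilon)^2t$. Write $nb_j^2=(n\tau/G)g_j^2$ with $g_j$ standard normal. If $t\le M^{1/6}$, then $n\tau/G\le\tau/t\to0$, so the last average in (\ref{second}) is $O_p(1)$. If $t>M^{1/6}$, then $n\tau/G\le\tau tM^{-1/3}$, while $\max_jg_j^2\le3\log M$ with probability tending to one. In both cases that average is $\exp\{o_p(t)\}$. So, with probability tending to one, the right side of (\ref{second}) is at most
\[
8t^4\exp\{(1+\epsilon)^2t/2-\ell+o_p(t)\}\cp0 .
\]
The conditional total variation distance therefore tends to zero in probability. Averaging over $(F,b)$ shows that the two mixtures have total variation distance $o(1)$. A level $\alpha$ test rejects with probability at most $\alpha$ under the null mixture. Its power averaged over $(I,\iota)$ is thus at most $\alpha+o(1)$, and so is its minimum power. \qed

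\subsection{Proof of Proposition \ref{known}}

Write $M=M(R)$, and suppose first that $n\tau/\sqrt M\to\infty$. Let $U$ be the matrix of Lemma \ref{subg} for all $m$ rows of $Z$, with $\Gamma=M\Gamma_*$. It can be computed when $\Sigma$ is known. With $s=2$ and $f=\sqrt M$, the lemma gives
\[
\|U\|_F=O_p(\sqrt M/m),\qquad\tr(UB)=\tau\sum_kv_kx_k'Ux_k\ge\tau\{1/2-O_p(\sqrt M/m)\}.
\]
Reject when $m|y'Uy|>\sqrt{2/\alpha}\,\|y\|^2\|U\|_F$. This test has level $\alpha$ by (\ref{var}), and it is uniformly consistent by Lemma \ref{power}.

For the converse, take $a_0=0$ and $\mu=0$. Compare the alternative $P_1$ having $\sigma^2=1$ and $v=w^*$ with the null $P_0$ having $\sigma^2=1+\tau$. Let $\bar Z$ be the $n\times p$ standard normal matrix with rows $X_i'D^{-1/2}R^{-1/2}$. Given $\bar Z$, the response divided by $\sqrt{1+\tau}$ is $N(0,I_n)$ under $P_0$ and $N(0,I_n+A)$ under $P_1$, where
\begin{align}\label{A}
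A=\frac\tau{1+\tau}(\bar Z\Gamma_*\bar Z'-I_n).
\end{align}
The eigenvalues $a_i$ of $A$ satisfy $1+a_i\ge1/(1+\tau)$. By Lemma \ref{wish}, the Kullback--Leibler divergence obeys
\[
\mathrm{KL}(P_0\|P_1)=\frac12E\sum_i\Big\{\log(1+a_i)-\frac{a_i}{1+a_i}\Big\}\le\frac{1+\tau}2E\|A\|_F^2\le\frac{n^2\tau^2}M .
\]
Pinsker's inequality gives the stated bound on the power. For a level $\alpha$ test with power $\pi$, the data processing inequality gives
\[
(1-\alpha)\log\{1/(1-\pi)\}\le\mathrm{KL}(P_0\|P_1)+\log2 .
\]
Hence $\pi\to1$ forces $n\tau/\sqrt M\to\infty$. \qed

\subsection{Proof of Theorem \ref{sharp}}

\noindent{\it Part (i).} By Proposition \ref{qhat}, $M\hat q\cp1$. By (\ref{Kc}), Lemma \ref{wish} and (C3), we have $M\|K_{w^\circ}\|_F^2\cp1$ and $\|K_{w^\circ}\|=o_p(M^{-1/2})$. The second inequality in (\ref{proj}) then gives $\|\hat K-K_{w^\circ}\|_F=o_p(M^{-1/2})$. Therefore $\|\hat K\|/\|\hat K\|_F\cp0$.

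Write $\omega=\zeta/\|\zeta\|$ with $\zeta$ standard normal. Given $Z$, the variable $\zeta'\hat K\zeta$ is a sum of independent centered chi-squared variables, weighted by the eigenvalues of $\hat K$. By Lyapunov's theorem, the conditional law of $m\,\omega'\hat K\omega/\sqrt{2\hat q}$ tends to $N(0,1)$ in probability. This proves the null limit and shows that $c_+\cp z_{\alpha-\eta}$. Since $\|e\|^2/m\cp1$, we also have $e'\hat Ke/\sqrt{2\hat q}\cd N(0,1)$.

Now let $v\in\mathcal V$. We have $\tau\to0$, $m\tau\|\Gamma_v\|\le\sqrt2\,\delta\xi_n\to0$ and $\|\Gamma_v\|_F^2\le\|\Gamma_v\|$. Lemma \ref{wish} gives
\[
\|B\|\le\tau+O_p(\tau\sqrt m\|\Gamma_v\|_F+m\tau\|\Gamma_v\|)=o_p(1).
\]
Expand $y'\hat Ky=e'\hat Ke+2e'\hat Kh+h'\hat Kh$. Conditionally on $(Z,\|e\|)$,
\[
E(e'\hat Kh)^2\le\frac{\|e\|^2}m\|B\|\,\hat q,\qquad\mathrm{var}(h'\hat Kh)\le2\|B\|^2\hat q .
\]
Both bounds are $o_p(\hat q)$. Using (\ref{mean}),
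\[
\frac{y'\hat Ky}{\sqrt{2\hat q}}=\frac{e'\hat Ke+\tr(\hat KB)}{\sqrt{2\hat q}}+o_p(1)\ge\frac{e'\hat Ke}{\sqrt{2\hat q}}+\delta+o_p(1).
\]
The test rejects whenever the left side exceeds $c_+\|y\|^2/m$, and this threshold tends to $z_{\alpha-\eta}$ in probability. This proves (i).

\medskip\noindent{\it Part (ii).} Use $P_0$, $P_1$ and $A$ from (\ref{A}). Lemma \ref{wish} and (C3) give $\|A\|_F^2\cp2\delta^2$ and $\|A\|\cp0$. Under $P_0$, with $\zeta_i$ standard normal and independent of $\bar Z$,
\[
\log\frac{dP_1}{dP_0}=\frac12\sum_i\frac{a_i}{1+a_i}(\zeta_i^2-1)-\frac12\sum_i\Big\{\log(1+a_i)-\frac{a_i}{1+a_i}\Big\}\cd N(-\delta^2/2,\ \delta^2).
\]
By Le Cam's third lemma, the limit under $P_1$ is $N(\delta^2/2,\delta^2)$. The Neyman--Pearson lemma now bounds the limiting power of any level $\alpha$ test by $\Phi(-z_\alpha+\delta)$. \qed

\section*{\small References}
{\footnotesize
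\begin{description}
\item Arias-Castro, E., Cand\`es, E. J. and Plan, Y. (2011). Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. {\it The Annals of Statistics}, {\bf 39}, 2533--2556.
\item Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. {\it Mathematical Research Letters}, {\bf 8}, 233--248.
\item Chen, X., Kutyniok, G., Okoudjou, K. A., Philipp, F. and Wang, R. (2015). Measures of scalability. {\it IEEE Transactions on Information Theory}, {\bf 61}, 4410--4423.
\item Feng, L. (2015). Scalar-invariant test for high-dimensional regression coefficients. arXiv preprint.
\item Gal, J., Sankararaman, S. and Rosset, S. (2026). Bias in method-of-moments heritability estimation under model misspecification. arXiv:2611.12615.
\item Gastwirth, J. L. (1966). On robust procedures. {\it Journal of the American Statistical Association}, {\bf 61}, 929--948.
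\item Goeman, J. J., van de Geer, S. A. and van Houwelingen, H. C. (2006). Testing against a high dimensional alternative. {\it Journal of the Royal Statistical Society, Ser.\ B}, {\bf 68}, 477--493.
\item Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. {\it IEEE Transactions on Information Theory}, {\bf 57}, 1548--1566.
\item Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. {\it Electronic Journal of Statistics}, {\bf 4}, 1476--1526.
\item Juditsky, A. and Nemirovski, A. (2016). Hypothesis testing via affine detectors. {\it Electronic Journal of Statistics}, {\bf 10}, 2204--2242.
\item Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. {\it The Annals of Statistics}, {\bf 28}, 1302--1338.
\item Leinster, T. and Meckes, M. W. (2016). Maximizing diversity in biology and beyond. {\it Entropy}, {\bf 18}, 88.
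\item Li, Y., Kim, I. and Wei, Y. (2020). Randomized tests for high-dimensional regression: a more efficient and powerful solution. arXiv:2010.01289.
\item Liu, Y., Li, Z. and Lin, X. (2022). A minimax optimal ridge-type set test for global hypothesis with applications in whole genome sequencing association studies. {\it Journal of the American Statistical Association}, {\bf 117}, 897--908.
\item Liu, Y., Liu, Z. and Lin, X. (2024). Ensemble methods for testing a global null. {\it Journal of the Royal Statistical Society, Ser.\ B}, {\bf 86}, 461--486.
\item Ma, R. and Dicker, L. H. (2019). The Mahalanobis kernel for heritability estimation in genome-wide association studies: fixed-effects and random-effects methods. arXiv:1901.02936.
\item Speed, D., Hemani, G., Johnson, M. R. and Balding, D. J. (2012). Improved heritability estimation from genome-wide SNPs. {\it American Journal of Human Genetics}, {\bf 91}, 1011--1021.
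\item Vershynin, R. (2018). {\it High-Dimensional Probability}. Cambridge University Press.
\item Wu, M. C., Lee, S., Cai, T., Li, Y., Boehnke, M. and Lin, X. (2011). Rare-variant association testing for sequencing data with the sequence kernel association test. {\it American Journal of Human Genetics}, {\bf 89}, 82--93.
\item Zhong, P. S. and Chen, S. X. (2011). Tests for high-dimensional regression coefficients with factorial designs. {\it Journal of the American Statistical Association}, {\bf 106}, 260--274.
\end{description}}
\end{document}
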